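\documentclass[journal,a4paper,11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\title{A Short Proof of the Overhead Theorem for Coded FFT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeong, Low, and Grover showed that their coded Fast Fourier Transform (FFT), run on $K$ systematic nodes and $o(\log K)$ parity nodes, has negligible communication overhead. We give a short, self-contained proof in their setting: a one-port network with fixed latency and bandwidth parameters, an uncoded baseline that transposes in the minimum number of rounds, and no charge for the final decoding. The proof needs neither reduction nor pipelining. A successful systematic node that keeps its own first-stage output can encode that output locally, and what remains is small enough for a single all-gather. In the same setting, one further argument extends the theorem to $o(K)$ parity nodes.
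\end{abstract}

\section{Introduction}
Large FFTs are commonly computed in two local stages with a global transpose between them. Every processor contributes to the transpose, so one failure in the first stage stalls all the others. Jeong, Low, and Grover~\cite{JLG} protect each stage with a systematic maximum distance separable (MDS) code. Their algorithm has to re-encode between the stages, while the data is spread over the network. Their main result \cite[Theorem~12]{JLG} is that, with $K$ systematic and $o(\log K)$ parity processors, this communication is negligible next to that of an uncoded FFT with minimum-round transposes.

Their proof treats re-encoding as a general problem, called multi-reduce, of forming linear combinations of distributed blocks. They solve it by reversing a two-level multi-broadcast, built from an all-gather and the pipelined broadcast of Tr\"aff and Ripke~\cite{TR}. They then compare its cost with a lower bound of Bruck et al.~\cite{Bruck}. Later work has improved the tools for the general problem. Wang and Raviv~\cite{WR1,WR2} solve it by an ``all-to-all encode'' followed by reductions. Tr\"aff~\cite{Traff} gives a non-pipelined allreduce, consisting of a reduce-scatter and an all-gather, which could also be used here. All of these routes need a schedule for accumulating partial sums in the network.

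We observe that the FFT does not require solving the general problem. Re-encoding acts on each row of the data separately, and almost every row has just been computed, whole, by a single processor. That processor can encode it alone. Only the few rows lost to failures need to be collected.

The contributions are as follows.
\begin{itemize}
\item We show that short lists, computed locally, determine all second-stage parities (Section~\ref{sec:coding}). To our knowledge this observation is new. It leaves the all-gather as the only collective operation needed for encoding.
\item We prove the main theorem of \cite{JLG}, including its explicit threshold of $\frac12\log_2K$ parity processors, without invoking any outside result (Section~\ref{sec:cost}). The lower bound on the transpose comes from deleting two rounds.
\item As a separate addition, we extend the theorem to $o(K)$ parity processors in the same model (Section~\ref{sec:more}).
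\end{itemize}
The two routing patterns we use, and the order of magnitude of the lower bound, are due to Bruck et al.~\cite{Bruck}. We include their short proofs or give our own. Applying twiddle factors on the row side of the transpose is standard for uncoded FFTs~\cite{Bailey}.

\section{System Model and Preliminaries}
We work in the model of \cite{JLG}.

\subsection{Distributed Computing Model}
There are $P=K+r$ processors, with no master and no shared memory. Processors $1,\dots,K$ are \emph{systematic}, and the other $r$ are \emph{parity} processors. We take $K\ge3$ and $1\le r\le K$. The FFT has length $N=N_1N_2$, where $K$ divides $N_1$ and $N_2$. Put
\[
n=N/K,\qquad d=\lceil\log_2K\rceil\ge2 .
\]
All limits are taken as $K\to\infty$.

\subsection{Fault Model}
Faults occur during the local FFT stages and erase the whole output of a processor. At least $K$ processors finish each stage. We call the first $K$ to finish the first stage the \emph{survivors}, and their identities are known to one another.

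\subsection{Communication Model}
The network is fully connected. In each round a processor sends at most one message and receives at most one. If there are $C_1$ rounds and the longest message of round $t$ has $b_t$ symbols, the cost is
\[
C_1\alpha+C_2\beta,\qquad C_2=b_1+\dots+b_{C_1}.
\]
Here $\alpha\ge0$ and $\beta>0$ are constants of the machine. Since $n\ge K$,
\begin{equation}\label{eq:lat}
\alpha/(n\beta)\to0 .
\end{equation}
Our proofs also allow $\alpha$ and $\beta$ to vary, provided that \eqref{eq:lat} holds. The argument of \cite{JLG} needs \eqref{eq:lat} as well, because the two costs compared there contain the same term $2d\alpha$.

\subsection{Distributed FFT Algorithm}
Write the input, column by column, into an $N_1\times N_2$ matrix $X$. Let $F_m$ be the $m\times m$ Fourier matrix, $\Phi=(\omega_N^{jk})_{0\le j<N_1,\,0\le k<N_2}$ the matrix of twiddle factors, and $\circ$ the entrywise product. The transform $Z$ is given by
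\[
Y=XF_{N_2},\qquad W=\Phi\circ Y,\qquad Z=F_{N_1}W .
\]
Cut each $N_1\times N_2$ matrix into a $K\times K$ array of \emph{tiles} of $n/K$ symbols each, written $Y_{uv}$, $W_{uv}$, and so on. From now on, a \emph{row} or \emph{column} means a row or column of tiles, so it has $n$ symbols.

\begin{algorithm}[Uncoded FFT]
Processor $v$ starts with column $v$ of $X$. A transpose gives row $u$ to processor $u$, which computes row $u$ of $Y$. A second transpose gives column $v$ of $Y$ to processor $v$, which computes column $v$ of $W$ and of $Z$.
\end{algorithm}

\section{Coded Distributed FFT}\label{sec:coding}
The coded algorithm applies a systematic $(P,K)$ MDS code to the rows of $X$, and later to the columns of $W$. If $a_{iv}$ are the parity coefficients of the second code, its $i$-th \emph{parity column} consists of the tiles
\begin{equation}\label{eq:Q}
Q_{ui}=\sum_{v=1}^K a_{iv}W_{uv}=\sum_{v=1}^K a_{iv}\,(\Phi_{uv}\circ Y_{uv}),\qquad u=1,\dots,K .
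\end{equation}
We keep the step numbers of \cite[Algorithm~2]{JLG}.

\begin{algorithm}[Coded FFT]\label{alg:coded}\mbox{}
\begin{enumerate}
\item Each systematic processor appends $r$ parity tiles to its column of $X$.
\item Row $u$ of the extended matrix goes to processor $u$, for $u=1,\dots,P$.
\item Each processor multiplies its row by $F_{N_2}$. For $u\le K$ the result is row $u$ of $Y$.
\item The $K$ survivors are determined.
\item The survivors transpose their results.
\item The $v$-th survivor decodes locally and obtains column $v$ of $Y$.
\item It applies the twiddle factors and obtains column $v$ of $W$.
\item The $r$ parity columns \eqref{eq:Q} are formed and sent to the $r$ other processors, one each.
\item Each processor applies $F_{N_1}$ to its column.
\item The first $K$ results are kept.
\item They are decoded when the output is needed.
\end{enumerate}
\end{algorithm}

We let each survivor keep its own Step~3 result until Step~8. This takes no communication, and it yields the key fact.

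\begin{theorem}\label{thm:lists}
After Step~7, whichever processors survive, each survivor can locally compute a list of at most $2r$ tiles such that the $K$ lists together determine all $r$ parity columns.
\end{theorem}
\begin{proof}
Call row $u\le K$ \emph{lost} if processor $u$ is not a survivor. At most $r$ rows are lost. The $v$-th survivor lists its tiles $W_{uv}$ in the lost rows. In addition, each surviving systematic processor $u$ lists $Q_{u1},\dots,Q_{ur}$, which it computes by \eqref{eq:Q} from its own row of $Y$. If row $u$ is not lost, then $Q_{ui}$ is on a list. If it is lost, then $W_{u1},\dots,W_{uK}$ are on the lists, and they give $Q_{ui}$ by \eqref{eq:Q}.
\end{proof}

\begin{remark}
In \cite[Remark~1]{JLG}, local encoding of rows is set aside because twiddle multiplication does not commute with coding. Theorem~\ref{thm:lists} never exchanges these operations. Twiddle factors are applied only to uncoded tiles, and the second encoding comes afterwards.
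\end{remark}

\section{Communication Cost of Encoding}\label{sec:cost}
We first bound the uncoded cost from below, then bound the overhead from above, and finally compare the two.

\begin{definition}[Transpose]
Each of $K$ processors holds $K$ tiles, one addressed to each processor, and all tiles must be delivered. Symbols may be copied and forwarded, but are not combined.
\end{definition}

As in \cite{JLG}, the baseline is the minimum-round regime, in which each transpose takes $d$ rounds. Let $T_{\mathrm{FFT}}$ be the total cost of the two transposes of the uncoded FFT.

\begin{theorem}\label{thm:lower}
Every $d$-round transpose has $C_2\ge dn/4$, so $T_{\mathrm{FFT}}\ge 2d\alpha+dn\beta/2$. If $K$ is a power of two, then $C_2\ge dn/2$, so $T_{\mathrm{FFT}}\ge 2d\alpha+dn\beta$.
\end{theorem}
\begin{proof}
Delete two distinct rounds $s$ and $t$. The set of processors reachable from a given processor at most doubles in each remaining round, so its final size is at most $2^{d-2}<K/2$. Thus at least half of each processor's symbols must be carried in round $s$ or round $t$. These rounds carry at most $K(b_s+b_t)$ symbols, so $b_s+b_t\ge n/2$. Summing over the pairs $(1,2),(2,3),\dots,(d,1)$ gives $2C_2\ge dn/2$.

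If $K=2^d$, deleting a single round $t$ already limits the reachable set to $K/2$ processors. The same count gives $b_t\ge n/2$ for every $t$.
\end{proof}

Algorithm~\ref{alg:coded} contains the same two transposes, in Steps~2 and~5. In addition it pays for Step~8, whose cost we call $T_{\mathrm{enc}}$. This is the overhead analyzed in \cite{JLG}. We also count the cost $T_{\mathrm{init}}$ of delivering the parity rows in Step~2. As in \cite[Remark~2]{JLG}, Step~11 is not counted.

\begin{definition}[All-gather]
Each of $K$ processors has a list of at most $m$ symbols, and every processor must learn every list.
\end{definition}

\begin{theorem}[Doubling algorithm of \cite{Bruck}]\label{thm:gather}
An all-gather can be done at cost at most $d\alpha+(K-1)m\beta$.
\end{theorem}
\begin{proof}
Number the processors modulo $K$. Suppose that each $x$ knows the lists of $x,\dots,x+s-1$, as it does initially with $s=1$. Put $s'=\min(2s,K)$. In one round, each $x$ receives from $x+s$ the lists of $x+s,\dots,x+s'-1$, and this replaces $s$ by $s'$. After $d$ rounds $s=K$. The message lengths are at most $(s'-s)m$, and these bounds add up to $(K-1)m$.
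\end{proof}

\begin{corollary}\label{cor:enc}
Steps~2 and~8 can be carried out with
\[
T_{\mathrm{enc}}<(d+1)\alpha+(2r+1)n\beta,\qquad
T_{\mathrm{init}}<(d+1)\alpha+(r+1)n\beta .
\]
\end{corollary}
\begin{proof}
The survivors all-gather the lists of Theorem~\ref{thm:lists}, with $m=2rn/K$. Then, for $i=1,\dots,r$, the $i$-th survivor forms parity column $i$ and sends it to its destination. This hand-over takes one round and costs $\alpha+n\beta$. In Step~2 the systematic processors deliver the parity rows in the same way. Their lists are the $r$ tiles appended in Step~1, so $m=rn/K$.
\end{proof}

This gives the main theorem of \cite{JLG}.

\begin{theorem}\label{thm:main}
Carry out Algorithm~\ref{alg:coded} as in Corollary~\ref{cor:enc}. For every set of survivors,
\begin{equation}\label{eq:ratio}
\frac{T_{\mathrm{init}}+T_{\mathrm{enc}}}{T_{\mathrm{FFT}}}\le\frac{6\alpha}{n\beta}+\frac{10\,(P-K)}{\lceil\log_2K\rceil}.
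\end{equation}
Hence, under \eqref{eq:lat}, if $P-K=o(\log K)$, the overhead of coding is negligible compared with the cost of the minimum-round uncoded FFT. Moreover, if $P-K<\frac12\log_2K$, then for all $\alpha\ge0$ and $\beta>0$,
\begin{equation}\label{eq:thr}
T_{\mathrm{enc}}<2d\alpha+dn\beta .
\end{equation}
\end{theorem}
\begin{proof}
Since $d\ge2$ and $r\ge1$, Corollary~\ref{cor:enc} bounds the numerator in \eqref{eq:ratio} by $3d\alpha+5rn\beta$. By Theorem~\ref{thm:lower} the denominator is at least $dn\beta/2$. If $2r<\log_2K$, then $2r+1\le d$, and Corollary~\ref{cor:enc} gives \eqref{eq:thr}.
\end{proof}

\begin{remark}
Inequality \eqref{eq:thr} is the explicit comparison that ends the proof in \cite{JLG}, where its right side is taken as the uncoded cost. By Theorem~\ref{thm:lower}, that expression is a lower bound on $T_{\mathrm{FFT}}$ when $K$ is a power of two. For general $K$ the constant needs adjusting. The bound $C_2\ge\frac n2\log_2K$ quoted in \cite[Theorem~3]{JLG} fails at $K=3$, where two cyclic shifts give $C_2=2n/3$.
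\end{remark}

\begin{remark}
Each processor uses $O(rn)$ working memory and $O(rn)$ arithmetic operations in Step~8. The multi-reduce of \cite{JLG} uses the same order of both, since it collects and combines $r$ whole columns at each processor. Our argument is specific to the coded FFT and does not solve multi-reduce for arbitrary data.
\end{remark}

\section{More Parity Processors}\label{sec:more}
The proof of the main theorem is now complete. The all-gather sends every tile to everyone, however, and we can allow far more parity processors by sending each tile only where it is needed.

\begin{definition}[Multi-gather]
Among $K$ processors, at most $r$ are recipients. Each processor has one tile for each recipient, and all tiles must be delivered.
\end{definition}

\begin{theorem}\label{thm:multi}
A multi-gather can be done at cost at most $d\alpha+(2+rd/K)n\beta$.
\end{theorem}
\begin{proof}
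Number the processors modulo $K$ so that the recipients are consecutive, and use the binary routing of \cite{Bruck}. In round $t=0,\dots,d-1$, the tile from $j$ to $i$ advances $2^t$ places if the binary digit of weight $2^t$ in $(i-j)\bmod K$ is $1$. Each round is a cyclic shift, and every tile arrives.

Consider a tile that leaves processor $x$ in round $t$. It has travelled fewer than $2^t$ places, so it has at most $2^t$ possible origins. Its remaining distance is a positive multiple of $2^t$ smaller than $K$. The processors at such distances from $x$ are at least $2^t$ apart around the cycle, so at most $\lceil r/2^t\rceil$ of them are recipients. The message therefore has at most $2^t\lceil r/2^t\rceil\le2^t+r$ tiles. Summing over $t$ gives at most $2K+rd$ tiles, each of $n/K$ symbols.
\end{proof}

\begin{theorem}
For every set of survivors, Algorithm~\ref{alg:coded} can be carried out with
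\[
\frac{T_{\mathrm{init}}+T_{\mathrm{enc}}}{T_{\mathrm{FFT}}}\le\frac{8\alpha}{n\beta}+\frac{16}{d}+\frac{6\,(P-K)}{K}.
\]
Hence, under \eqref{eq:lat}, the overhead is negligible compared with the cost of the minimum-round uncoded FFT whenever $P-K=o(K)$.
\end{theorem}
\begin{proof}
There are as many surviving parity processors as lost rows. One multi-gather gives each of them a different lost row of $W$. Each row of $W$ is now available at a different survivor, which computes that row's $r$ parity tiles. A second multi-gather assembles the parity columns at $r$ survivors, and one hand-over round completes Step~8. The parity rows of Step~2 take one more multi-gather and one more hand-over round. By Theorem~\ref{thm:multi}, the total cost is at most $(3d+2)\alpha+(8+3rd/K)n\beta$. Divide by $dn\beta/2$ and use $d\ge2$.
\end{proof}

\section{Future Work}
These results, like the original theorem, depend on the minimum-round baseline. A transpose by $K-1$ cyclic shifts has $C_2<n$, whereas each recipient in Step~8 must receive $n$ symbols. Against that baseline, a separate encoding phase cannot have negligible bandwidth cost. It would be useful to know how much of Step~8 can instead be overlapped with Step~5, since the parity tiles of all rows that are not lost can be computed before the transpose begins.

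\begin{thebibliography}{9}
\bibitem{JLG} H.~Jeong, T.~M. Low, and P.~Grover, ``Coded FFT and its communication overhead,'' arXiv:1805.09891, 2018.
\bibitem{TR} J.~L. Tr\"aff and A.~Ripke, ``Optimal broadcast for fully connected processor-node networks,'' \emph{Journal of Parallel and Distributed Computing}, vol.~68, no.~7, 2008.
\bibitem{Bruck} J.~Bruck, C.-T. Ho, S.~Kipnis, E.~Upfal, and D.~Weathersby, ``Efficient algorithms for all-to-all communications in multiport message-passing systems,'' \emph{IEEE Transactions on Parallel and Distributed Systems}, vol.~8, no.~11, pp.~1143--1156, 1997.
\bibitem{WR1} C.~Wang and N.~Raviv, ``All-to-all encode in synchronous systems,'' arXiv:2205.05183, 2022.
\bibitem{WR2} C.~Wang and N.~Raviv, ``On the encoding process in decentralized systems,'' arXiv:2408.15203, 2024.
\bibitem{Traff} J.~L. Tr\"aff, ``Optimal, non-pipelined reduce-scatter and allreduce algorithms,'' arXiv:2410.14234, 2024.
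\bibitem{Bailey} D.~H. Bailey, ``FFTs in external or hierarchical memory,'' \emph{The Journal of Supercomputing}, vol.~4, pp.~23--35, 1990.
\end{thebibliography}
\end{document}
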